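# Data-Driven High Resolution Spectral Estimation and Its Limits under Four Moments

Claude

*Autonomous unpublished manuscript*

**Summary.** Dahlhaus (1990) considered a class $\mathscr X_T$ of fourth order stationary processes whose spectra have separated peaks and troughs that sharpen with the sample size $T$. He obtained the uniform rate $T^{-4/5}$ for the integrated relative mean square error of a window estimate whose bandwidth depends on the unknown spectrum, and asked for a data-driven version. We improve the rate to $T^{-6/7}$ and construct estimates that use only the data. They attain this rate in probability on the whole class. They attain it in mean square if the underlying process is linear with i.i.d. innovations and four moments, or has bounded cumulant spectra of all orders. In each of these senses the rate is optimal. For the mean square error on the whole class the answer to the question is negative. If peaks or troughs are admitted, and the class constants are wide enough to include the usual ARMA examples, the minimax rate is exactly $T^{-1/\max(2,4s_1)}$, where $s_1$ is the largest admitted multiplicity of a trough.

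**Contents**

1. Introduction
2. The Class and Its Local Scale
3. Window Estimates with the Optimal Rate
4. The Minimax Rate under Four Moments
5. Concluding Remarks

Appendix

## 1. Introduction

Let $X_0,\dots,X_{T-1}$ be observations of a real stationary process with mean zero and spectral density $f$. Given a data taper $h$, put

$$d_T(\lambda)=\sum_{t=0}^{T-1}h(t/T)X_te^{-i\lambda t},\qquad I_T(\lambda)=\frac{|d_T(\lambda)|^2}{2\pi H_{2,T}},\qquad H_{2,T}=\sum_{t=0}^{T-1}h(t/T)^2 .$$

The window estimate with kernel $W$ and bandwidth $B$ is

$$f_{T,B}(\lambda)=\frac1B\int I_T(\lambda+x)\,W(x/B)\,dx. \tag{1.1}$$

When $f$ ranges over many orders of magnitude, the error of an estimate $f_T$ should be measured relative to $f$. With $\Pi=(-\pi,\pi]$ we write

$$\mathrm{ISE}(f_T)=\int_\Pi\Big(\frac{f_T}{f}-1\Big)^2d\lambda,\qquad \mathrm{IMSE}(f_T)=E\,\mathrm{ISE}(f_T).$$

The truncated error $\mathrm{TISE}(f_T)$ is defined like ISE, with the integrand replaced by its minimum with 1.

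Dahlhaus (1990), continuing his parametric work (Dahlhaus, 1988), studied the maximal IMSE over a class $\mathscr X_T$ that admits peaks and troughs of width $1/T$. He spoke of a high resolution estimate if this maximum is $O(T^{-4/5})$. His main result (Theorem 3.6 of that paper) establishes this property for (1.1) with a nonnegative kernel. The required smoothness of the taper depends on the multiplicities of the peaks and troughs, and the local bandwidth is computed from derivatives of the unknown $\log f$. In his Sect. 6 he poses the problem of obtaining the same property with a bandwidth computed from the data.

Many data-driven spectral estimates have appeared since. Local plug-in bandwidths were proposed by Bühlmann (1996) and by Riedel and Sidorenko (1996). Wavelet thresholding was studied by Neumann (1996) and Fryzlewicz et al. (2008), and model selection by Comte (2001). The theory for these methods concerns a fixed spectrum or a fixed smoothness class. Karnik et al. (2021) give finite sample bounds for multitaper estimates with a prescribed bandwidth. We know of no earlier determination of the rate that can be reached from the data uniformly over $\mathscr X_T$.

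In Sect. 3 we raise the rate in Dahlhaus's theorem to $T^{-6/7}$, for the same class and the same risk, with one taper for all multiplicities. We then replace the bandwidth by one that requires neither $f$ nor any constant of the class. The rate $T^{-6/7}$ persists on all of $\mathscr X_T$, in probability and for the expected TISE, with no logarithmic loss. It holds for the IMSE if all cumulant spectra of the underlying process are bounded. After a simple modification of the estimate it also holds for the IMSE if that process is linear with i.i.d. innovations and four moments. No estimate computed from the sample has a better rate.

In Sect. 4 we show that some such restriction is needed for the IMSE. Under the conditions on the class constants that Dahlhaus uses for his own lower bounds, the minimax IMSE over $\mathscr X_T$ is of order $T^{-1/2}$ if only peaks are admitted. It is of order $T^{-1/(4s_1)}$ if troughs of multiplicity up to $s_1\ge1$ are admitted. Thus his problem, taken literally, has no solution.

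The proofs are collected in the appendix. We regard $\Pi$ as a circle. For a frequency $x$, $|x|$ is its distance from $2\pi\mathbb Z$, and for a set $J$, $|J|$ is its Lebesgue measure. The letters $K$ and $c$ denote positive constants that depend only on the taper and the constants of the class under consideration, and $K_p$ may also depend on $p$. We write $x\asymp y$ if $cy\le x\le Ky$. All assertions are made for $T\ge T_0$, where $T_0$ has the same dependence as $K$.

## 2. The Class and Its Local Scale

We recall Definition 2.1 of Dahlhaus (1990), numbering peaks and troughs by a single index.

**(2.1) Definition.** Let $s_1,s_2\in\mathbb N_0$, $\delta_0>0$ and $C_0>1$. The class $\mathscr X_T=\mathscr X(T,s_1,s_2,\delta_0,C_0)$ consists of the real processes $X_t=\sum_u a_uY_{t-u}$ with the following properties.

(i) $Y$ is fourth order stationary with mean zero. Its spectral density satisfies $C_0^{-1}\le f_Y\le C_0$ and $|f_Y^{(k)}|\le C_0$ for $k=1,2,3$. Its fourth order cumulant spectrum is continuous, with $|f_{4,Y}|\le C_0^2$.

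(ii) The transfer function is $A(\lambda)=\sum_u a_ue^{-i\lambda u}=\prod_jA_j(\lambda-\theta_j)^{\sigma_j}$, where the product may be empty. The $\sigma_j$ are nonzero integers with $-s_2\le\sigma_j\le s_1$, and $|\theta_i-\theta_j|\ge2\delta_0$ for $i\ne j$. Each $g_j=|A_j|^2$ is three times differentiable on the circle, and for some $w_j\ge1/T$

$$C_0^{-1}\max(w_j,|x|)^2\le g_j(x)\le C_0\max(w_j,|x|)^2, \tag{2.1}$$

$$|g_j'(x)|\le C_0|x|,\qquad |g_j''(x)|\le C_0,\qquad |g_j'''(x)|\le C_0, \tag{2.2}$$

$$|g_j''(x)|\ge C_0^{-1}\quad\text{for }|x|\le\delta_0 . \tag{2.3}$$

Thus $f(\lambda)=f_Y(\lambda)\prod_jg_j(\lambda-\theta_j)^{\sigma_j}$. At $\theta_j$ there is a trough ($\sigma_j>0$) or a peak ($\sigma_j<0$) of width $w_j$. We shall also use two subclasses.

**(2.2) Definition.** (i) $\mathscr L_T$ consists of the members of $\mathscr X_T$ for which $Y_t=\sum_ub_u\varepsilon_{t-u}$, where $\sum b_u^2<\infty$ and the $\varepsilon_t$ are i.i.d. with mean 0, variance 1 and a finite fourth moment.

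(ii) Fix positive numbers $C_3,C_4,\dots$. Then $\mathscr C_T$ consists of the members of $\mathscr X_T$ for which $Y$ is strictly stationary and has cumulant spectra of all orders, with $|f_{p,Y}|\le C_p$ for $p\ge3$.

Both subclasses contain all members with Gaussian $Y$, so neither restricts $f$.

The distance over which $f$ changes appreciably is described by the *local scale*

$$\rho(\lambda)=\min\Big\{1,\ \min_j\,(w_j+|\lambda-\theta_j|)\Big\}.$$

This function has Lipschitz constant 1 and values in $[1/T,1]$. The number of the $\theta_j$ is bounded in terms of $\delta_0$, and hence

$$|\{\rho\le x\}|\le Kx\qquad(x>0). \tag{2.4}$$

It follows that

$$\int_\Pi\rho^{-6/7}d\lambda\le K,\qquad \int_{\{\rho\ge x\}}\rho^{-2}d\lambda\le K/x . \tag{2.5}$$

**(2.3) Lemma.** *There are positive constants $m$ and $\eta_0$ such that the following holds uniformly in $\mathscr X_T$.*

(a) *$|f^{(k)}(\lambda)|\le Kf(\lambda)\rho(\lambda)^{-k}$ for $k=1,2,3$.*

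(b) *For all $\lambda$ and $x$,*

$$\frac{f(\lambda+x)}{f(\lambda)}\le K(1+T|x|)^m,\qquad \Big|\frac{f(\lambda+x)}{f(\lambda)}-1\Big|\le K\frac{|x|}{\rho(\lambda)}(1+T|x|)^m .$$

*If $|x|\le\rho(\lambda)/2$, both bounds hold without the factor $(1+T|x|)^m$.*

(c) *If $w_j\le\eta_0$, there are numbers $\alpha_j>0$ and $v_j\asymp w_j$ with*

$$f(\theta_j+x)=\alpha_j\,(v_j^2+x^2)^{\sigma_j}\,e^{O(|x|)}\qquad(|x|\le\eta_0).$$

By part (c), a narrow peak or trough is already visible at scales much larger than its width. It can therefore be located by proceeding from coarse to fine scales.

## 3. Window Estimates with the Optimal Rate

### 3.1 One Taper for All Multiplicities

From now on $h\not\equiv0$ is a fixed real $C^\infty$ function on $\mathbb R$ that vanishes outside $(0,1)$. An example is $h(x)=\exp\{-1/(x(1-x))\}$ on $(0,1)$. As kernel we take

$$W(x)=\tfrac38(3-5x^2)\,1_{[-1,1]}(x),$$

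so that $\int W=1$ and $\int xW=\int x^2W=0$. The use of higher order kernels is classical (cf. Parzen, 1957).

Let $U=I_T/f$. The next inequality controls bias and variance together. It is the only stochastic property needed for our upper bounds on the full class.

**(3.1) Lemma.** *For all $X\in\mathscr X_T$ and all real $\phi\in L^2(\Pi)$,*

$$E\Big(\int_\Pi\phi\,(U-1)\,d\lambda\Big)^2\le\frac KT\int_\Pi\phi^2\,d\lambda .$$

For an arc $J$, let $I_J$ and $U_J$ be the averages of $I_T$ and $U$ over $J$. The choice $\phi=1_J/|J|$ gives

$$E(U_J-1)^2\le \frac{K}{T|J|}. \tag{3.1}$$

### 3.2 A Bandwidth Computed from the Data

Repeated bisection of $\Pi$ produces the half-open *dyadic arcs*, whose lengths are $2\pi2^{-i}$. Each one other than $\Pi$ is a half of its *parent*. Let $\ell_0$ and $\ell_1$ be the largest dyadic lengths not exceeding $T^{-6/7}$ and $T^{-1/14}$, respectively.

**(3.2) Definition.** For an arc $J$, let $J^+$ be its translate by $3|J|$. We call $J$ *rough* if $I_J>2I_{J^+}$ or $I_{J^+}>2I_J$.

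A dyadic arc with $|J|\ge\ell_0$ is *marked* if it is rough and, in addition, either $|J|\ge\ell_1$ or its parent is marked. Let $\hat\rho(\lambda)$ be the length of the shortest marked arc containing $\lambda$. If there is none, let $\hat\rho(\lambda)=2\pi$.

Selecting bandwidths by local tests is in the spirit of Lepski et al. (1997), and the condition on the parent is familiar from tree approximation (Cohen et al., 2001). Here that condition leaves only a bounded number of relevant tests at each fine scale. Chebyshev's inequality then suffices to control them.

**(3.3) Lemma.** *For each $X\in\mathscr X_T$ there are events $\Omega(\lambda)$, $\lambda\in\Pi$, and an event $\Omega$ contained in all of them, such that*

$$P(\Omega(\lambda)^c)\le K\{T\rho(\lambda)\}^{-13/14},\qquad P(\Omega^c)\le KT^{-1/7},$$

*and such that on $\Omega(\lambda)$*

$$c\rho(\lambda)\le\hat\rho(\lambda)\le\max\{\ell_0,K\rho(\lambda)\}. \tag{3.2}$$

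Our bandwidth is $\hat B(\lambda)=T^{-1/7}\hat\rho(\lambda)^{6/7}$, and our estimate is

$$\hat f_T(\lambda)=\begin{cases}\max\{0,f_{T,\hat B(\lambda)}(\lambda)\},&\hat\rho(\lambda)>\ell_0,\\ 0,&\hat\rho(\lambda)=\ell_0.\end{cases} \tag{3.3}$$

On $\Omega$ the second case occurs only on a set of measure $O(T^{-6/7})$.

We also use a variant that fills in this set and guards against an overlooked trough. Let $J(\lambda)$ be the arc with centre $\lambda$ and length $T^{-1}\log^3T$, and put

$$f_T^*(\lambda)=\begin{cases}\min\{\hat f_T(\lambda),\,32I_{J(\lambda)}\},&\hat\rho(\lambda)>\ell_0,\\ I_{J(\lambda)},&\hat\rho(\lambda)=\ell_0.\end{cases} \tag{3.4}$$

Neither estimate involves $f$, $s_1$, $s_2$, $\delta_0$ or $C_0$.

### 3.3 Uniform Rates of Convergence

**(3.4) Theorem.** *Let $s_1,s_2\in\mathbb N_0$, $\delta_0>0$ and $C_0>1$.*

(a) *With the deterministic local bandwidth $B(\lambda)=\frac12T^{-1/7}\rho(\lambda)^{6/7}$, which depends on the process,*

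$$\sup_{\mathscr X_T}\mathrm{IMSE}(f_{T,B})\le KT^{-6/7}.$$

(b) *The data-driven estimate $\hat f_T$ satisfies*

$$\sup_{\mathscr X_T}E\,\mathrm{TISE}(\hat f_T)\le KT^{-6/7}$$

*and, for all $x>0$,*

$$\sup_{\mathscr X_T}P\big\{\mathrm{ISE}(\hat f_T)>xT^{-6/7}\big\}\le K\,(x^{-1}+T^{-1/7}).$$

(c) $\displaystyle\sup_{\mathscr C_T}\mathrm{IMSE}(\hat f_T)\le KT^{-6/7}$.

(d) $\displaystyle\sup_{\mathscr L_T}\mathrm{IMSE}(f_T^*)\le KT^{-6/7}$.

*All four parts remain true if the integrals in* ISE *and* TISE *are replaced by $2\pi/T$ times the sums over the Fourier frequencies.*

The rate $T^{-6/7}$ is the classical one for three bounded derivatives (cf. Bentkus, 1985). The following version of the standard lower bound covers all the criteria in (b)–(d), because $\mathrm{TISE}\le\mathrm{ISE}$. Here and below, an *estimate based on the sample* is any real measurable function of $\lambda$ and $X_0,\dots,X_{T-1}$. It may depend on the constants of the class.

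**(3.5) Proposition.** *For every estimate $f_T$ based on the sample there is a Gaussian process in $\mathscr L_T\cap\mathscr C_T$ for which $P\{\mathrm{TISE}(f_T)\ge cT^{-6/7}\}\ge c$.*

In the settings (b)–(d), therefore, peaks and troughs of unknown position, width and multiplicity cost only a constant factor.

## 4. The Minimax Rate under Four Moments

### 4.1 The Exact Rate

We now turn to the IMSE over the whole class. Put

$$\nu=\max(2,4s_1).$$

Let $\beta$ be the largest dyadic length not exceeding $T^{-1+1/\nu}$. On each dyadic arc $J$ of length $\beta$, define $\check f_T=0$ if $J$ is rough and $\check f_T=I_J$ otherwise. This estimate depends on the class only through $s_1$.

**(4.1) Theorem.** (a) *For all $s_1,s_2,\delta_0,C_0$ as in Definition 2.1,*

$$\sup_{\mathscr X_T}\mathrm{IMSE}(\check f_T)\le KT^{-1/\nu}.$$

(b) *Let $s_1+s_2\ge1$, $0<\delta_0<\pi/3$ and $C_0\ge20$. Then every estimate $f_T$ based on the sample satisfies*

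$$\sup_{\mathscr X_T}\mathrm{IMSE}(f_T)\ge cT^{-1/\nu}.$$

*This remains true if $Y$ is required to be strictly stationary and to have the same joint moments up to order four as standard Gaussian white noise.*

Since $1/\nu\le1/2$, we obtain the following answer to Dahlhaus's question.

**(4.2) Corollary.** *Under the assumptions of Theorem 4.1(b), no estimate based on the sample satisfies $\sup_{\mathscr X_T}\mathrm{IMSE}(f_T)=O(T^{-4/5})$. In particular, no data-driven choice of taper, kernel and bandwidth does.*

### 4.2 Imitation of Peaks and Troughs

The number of available moments is known to matter for wavelet thresholding in regression (cf. Averkamp and Houdré, 2005; Neumann and Leucht, 2025). In the present problem, four moments leave room for a process to look occasionally like a quite different one throughout the sample.

Let $M=2T$, $n=4T$ and $\omega_j=\pi(2j-1)/n$ for $j=1,\dots,M$. For a random vector $V$ in $[0,\infty)^M$ put

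$$Z_t(V)=\frac2{\sqrt n}\sum_{j=1}^M\sqrt{V_j}\,\cos(\omega_jt+\varphi_j),$$

where the phases $\varphi_j$ are i.i.d. uniform on $\Pi$ and independent of $V$. We write $\mathbf 1$ for the vector of ones and $\|\cdot\|$ for the Euclidean norm and the associated operator norm.

**(4.3) Lemma.** *Suppose $V$ has finite second moments. Let $S=E(V-\mathbf 1)(V-\mathbf 1)^\top$ and $p=\{20(1+\|S\|)\}^{-1}$. There is a strictly stationary process $Y$, with the joint moments of standard Gaussian white noise up to order four, such that for all Borel sets $D$*

$$P\{(Y_t)_{-T\le t<T}\in D\}\ge\frac p2\,P\{(Z_t(V))_{-T\le t<T}\in D\}.$$

The lemma is applied in two ways.

*Peaks.* White noise can imitate a peak of width $w=T^{-1/2}$ with probability of order $w^2/T$. An estimate that reports such peaks then incurs a risk of order $1/(Tw)$. An estimate that ignores them incurs a risk of order $w$ when the peak is real.

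*Troughs.* White noise can show empty bands of width about $k/T$ on a fraction $1/k$ of all frequencies. Following these bands costs $1/k$. On the other hand, a real trough of multiplicity $s_1$ can occasionally look like one of them, so that smoothing over them costs $k^{4s_1-1}/T$. The two costs agree for $k=T^{1/(4s_1)}$.

## 5. Concluding Remarks

On $\mathscr X_T$ the data determine the local scale well enough to give the optimal rate $T^{-6/7}$ in probability. Whether this rate carries over to the IMSE depends on rare events, which four moments do not control. Independent innovations or bounded higher order spectra do control them.

We have treated rates only. The numerical constants in the estimates were chosen to simplify the proofs, and we make no claim about their behaviour at moderate $T$. We have not determined the minimax IMSE when cumulant spectra are bounded up to a fixed order greater than four.

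## Appendix

### A.1 The Local Scale: Proof of Lemma 2.3

(a) By (2.1), $g_j(x)\asymp(w_j+|x|)^2$. Since $\rho(\lambda)\le\min(1,w_j+|\lambda-\theta_j|)$, (2.2) gives

$$|g_j^{(k)}(\lambda-\theta_j)|\le Kg_j(\lambda-\theta_j)\rho(\lambda)^{-k}\qquad(k=1,2,3).$$

The same holds for $f_Y$. Bounds of this form are preserved under reciprocals and under products with a bounded number of factors.

(b) The first bound follows from $(w_j+|y|)/(w_j+|z|)\le1+T|y-z|$. If $|x|\le\rho(\lambda)/2$, then $\rho\ge\rho(\lambda)/2$ between $\lambda$ and $\lambda+x$. Part (a) then gives $|\log f(\lambda+x)-\log f(\lambda)|\le K|x|/\rho(\lambda)$, which proves the last assertion. For $|x|>\rho(\lambda)/2$ the second bound follows from the first.

(c) Let $\delta=\min(\delta_0,1)$ and $\eta_0\le\delta/(2C_0)$. By (2.2), $g_j'(0)=0$. If $g_j''(0)$ were negative, (2.3) and continuity would give

$$g_j(\delta)\le C_0w_j^2-\delta^2/(2C_0)<0.$$

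Hence $C_0^{-1}\le g_j''(0)\le C_0$. With $v_j^2=2g_j(0)/g_j''(0)\asymp w_j^2$, Taylor's formula yields

$$g_j(x)=\tfrac12g_j''(0)(v_j^2+x^2)\{1+O(|x|)\}.$$

The other factors of $f$ have bounded logarithmic derivatives within distance $\delta$ of $\theta_j$. The assertion follows if $\eta_0$ is small enough. ∎

### A.2 Moments of the Periodogram: Proof of Lemma 3.1

Let $H_T(x)=\sum_th(t/T)e^{-ixt}$. Summing by parts $r$ times gives $|1-e^{-ix}|^r|H_T(x)|\le K_rT^{1-r}$. Hence

$$|H_T(x)|\le K_rT(1+T|x|)^{-r}\quad\text{for every }r\in\mathbb N. \tag{A.1}$$

Moreover $H_{2,T}\asymp T$.

The mean $EI_T$ is the convolution of $f$ with the probability density $|H_T|^2/(2\pi H_{2,T})$. So (A.1) and Lemma 2.3(b) give $|EU(\lambda)-1|\le K/\{T\rho(\lambda)\}$. By (2.5) with $x=1/T$,

$$\Big(\int\phi\,(EU-1)\Big)^2\le\int\phi^2\int(EU-1)^2\le\frac KT\int\phi^2. \tag{A.2}$$

For the variance put $\Lambda(x)=T(1+T|x|)^{-2}$. We have $\int_\Pi\Lambda\le2$. Also $\Lambda*\Lambda\le K\Lambda$, since one of $|y|$ and $|x-y|$ is at least $|x|/2$. By (A.1) and Lemma 2.3(b),

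$$f(\gamma)^{1/2}|H_T(\lambda-\gamma)|\le Kf(\lambda)^{1/2}\Lambda(\lambda-\gamma). \tag{A.3}$$

If $Y$ has a bounded cumulant spectrum of order $p$, then, with $\gamma_p=-\gamma_1-\dots-\gamma_{p-1}$,

$$\operatorname{cum}\{d_T(\lambda_1),\dots,d_T(\lambda_p)\}=\int_{\Pi^{p-1}}f_{p,Y}(\gamma_1,\dots,\gamma_{p-1})\prod_{i=1}^pA(\gamma_i)H_T(\lambda_i-\gamma_i)\,d\gamma .$$

Since $|A|^2\le C_0f$, we obtain

$$|\operatorname{cum}\{d_T(\lambda_1),\dots,d_T(\lambda_p)\}|\le K_p\,\Lambda(\lambda_1+\dots+\lambda_p)\prod_{i=1}^pf(\lambda_i)^{1/2}. \tag{A.4}$$

This holds for $p=2,4$ in $\mathscr X_T$, and for all $p\ge2$ in $\mathscr C_T$.

Now $|d_T(\lambda)|^2=d_T(\lambda)d_T(-\lambda)$, $Ed_T=0$, and $f$ is even. The product theorem for cumulants (Brillinger, 1981, Theorem 2.3.2) therefore gives

$$|\operatorname{cov}\{U(\lambda),U(\mu)\}|\le KT^{-2}\{\Lambda(\lambda-\mu)^2+\Lambda(\lambda+\mu)^2+T\}.$$

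The integral of the right side over either variable is at most $K/T$. Using $2|\phi(\lambda)\phi(\mu)|\le\phi(\lambda)^2+\phi(\mu)^2$, we get $\operatorname{var}(\int\phi U)\le KT^{-1}\int\phi^2$. Together with (A.2) this proves the lemma. ∎

### A.3 The Bandwidth: Proof of Lemma 3.3

Fix a small constant $\eta\in(0,1)$ and write $\rho_J=\inf_J\rho$. We call an arc $J$

- *flat* if $|J|\le\eta\rho_J$;
- *sharp* if $|J|\le\eta$ and $\rho_J\le\eta|J|$.

These notions are deterministic. Since $\rho(\lambda)\le\rho_J+|J|$ on $J$,

$$|J|\ge\eta\rho(\lambda)/2\quad\text{if $J$ is not flat and }\lambda\in J. \tag{A.5}$$

Let $G_J$ be the event that $|U_J-1|\le1/5$ and $|U_{J^+}-1|\le1/5$. By (3.1),

$$P(G_J^c)\le K/(T|J|). \tag{A.6}$$

**(A.1) Lemma.** *If $\eta$ is small enough, the following holds.*

(a) *If $J$ is flat, any two values of $f$ on $J\cup J^+$ have ratio at most $4/3$, and $J$ is not rough on $G_J$.*

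(b) *If $J$ is sharp, it is rough on $G_J$.*

(c) *At most $K$ dyadic arcs of any given length are not flat.*

*Proof.* On $G_J$ we have $2/3\le U_J/U_{J^+}\le3/2$. For every arc, $U_J\inf_Jf\le I_J\le U_J\sup_Jf$.

(a) For $\lambda\in J$ and $\mu\in J\cup J^+$ we have $|\lambda-\mu|\le4\eta\rho(\lambda)$. Lemma 2.3(b) gives $f(\mu)/f(\lambda)=1+O(\eta)$, which proves the first claim. The second follows because $\frac43\cdot\frac32=2$.

(b) There is a $j$ with $w_j+\operatorname{dist}(\theta_j,J)\le\eta|J|$. The distance from $\theta_j$ is at most $(1+\eta)|J|$ on $J$. On $J^+$ it lies between $(2-\eta)|J|$ and $(4+\eta)|J|$. We apply Lemma 2.3(c) and use $|\sigma_j|\ge1$. The infimum of $f$ on one of the two arcs, divided by its supremum on the other, is at least

$$e^{-K\eta}\frac{(2-\eta)^2}{(1+\eta)^2+K\eta^2}.$$

For small $\eta$ this exceeds 3, so $J$ is rough on $G_J$.

(c) For lengths $\ell>\eta$ this is trivial. For $\ell\le\eta$, an arc that is not flat has distance at most $\ell/\eta$ from some $\theta_j$. ∎

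*Proof of Lemma 3.3.* Let $T$ be so large that $\ell_1\le\eta$. Let $\mathcal T$ be the deterministic family of dyadic arcs $J$ with $|J|\ge\ell_0$ for which either $|J|\ge\ell_1$ or the parent is not flat. Put

$$\Omega(\lambda)=\bigcap_{J\in\mathcal T,\ J\ni\lambda}G_J,\qquad\Omega=\bigcap_{J\in\mathcal T}G_J .$$

By (A.5), the arcs of $\mathcal T$ that contain $\lambda$ have length at least $\min\{\ell_1,\eta\rho(\lambda)/4\}$. Summing (A.6) over the dyadic lengths gives

$$P(\Omega(\lambda)^c)\le\frac K{T\ell_1}+\frac K{T\rho(\lambda)}\le K\{T\rho(\lambda)\}^{-13/14}.$$

Similarly, by Lemma A.1(c),

$$P(\Omega^c)\le \frac K{T\ell_1^2}+\frac K{T\ell_0}\le KT^{-1/7}.$$

Suppose now that $\Omega(\lambda)$ occurs. We prove two claims by induction from longer to shorter arcs.

First, *no marked arc $J\ni\lambda$ is flat*. Either $|J|\ge\ell_1$, or the parent is marked and hence not flat. So $J\in\mathcal T$ and $G_J$ occurs. Since $J$ is rough, Lemma A.1(a) shows that it is not flat. By (A.5) we conclude that

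$$\hat\rho(\lambda)\ge\eta\rho(\lambda)/2. \tag{A.7}$$

Secondly, *every sharp dyadic arc $J\ni\lambda$ with $|J|\ge\ell_0$ is marked*. Its parent is not flat, so $J\in\mathcal T$, and $J$ is rough by Lemma A.1(b). If $|J|<\ell_1$, the parent is sharp as well and hence marked.

If $\rho(\lambda)\le\eta^2/2$, consider the shortest dyadic arc containing $\lambda$ whose length is at least $\max\{\ell_0,\rho(\lambda)/\eta\}$. It is sharp, so $\hat\rho(\lambda)\le\max\{\ell_0,2\rho(\lambda)/\eta\}$. If $\rho(\lambda)>\eta^2/2$, then $\hat\rho(\lambda)\le2\pi\le4\pi\rho(\lambda)/\eta^2$. This proves (3.2). ∎

### A.4 Tail Bounds in the Two Subclasses

**(A.2) Lemma.** *For $X\in\mathscr C_T$, every $r\in\mathbb N$ and every arc with $T|J|\ge1$,*

$$E(U_J-1)^{2r}\le K_r(T|J|)^{-r}.$$

*Proof.* Let $k\ge2$. By the product theorem, the $k$th cumulant of $U_J$ is a sum over the indecomposable partitions of the table with rows $(\lambda_i,-\lambda_i)$, $i=1,\dots,k$. Only partitions without singletons contribute, and these have $q\le k$ blocks. By (A.4), the contribution of one partition is at most

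$$K_kT^{-k}|J|^{-k}\int_{J^k}\prod_{v=1}^q\Lambda(y_v)\,d\lambda_1\cdots d\lambda_k,$$

where $y_v$ is the sum of the entries of block $v$.

Regard the blocks as vertices and the rows as edges. This graph is connected, so we may choose a rooted spanning tree. Bound the factor of the root by $T$. Treat the other vertices in order of increasing distance from the root, each time averaging over the variable of the edge that leads towards the root. At that stage this variable occurs in exactly one remaining factor, whose average is at most $2/|J|$.

The contribution is thus at most

$$K_kT^{1-k}|J|^{1-q}\le K_k(T|J|)^{1-k}\le K_k(T|J|)^{-k/2}.$$

Also $|EU_J-1|\le K(T|J|)^{-1/2}$ by (3.1). Expressing moments by cumulants completes the proof. ∎

**(A.3) Lemma.** *Let $X\in\mathscr L_T$ and let $J$ be an arc.*

(a) *For every event $D$, $\ E(U_J^21_D)\le K\{P(D)^{12/13}+T^{-1}\}$.*

(b) *If $|J|=T^{-1}\log^3T$, then $P(U_J\le1/16)\le KT^{-1}\log^3T$.*

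*Proof.* Almost everywhere, $|f_{4,Y}|=(2\pi)^{-1}|E\varepsilon_0^4-3|\prod_{i=1}^4f_Y(\gamma_i)^{1/2}$. Hence $E\varepsilon_0^4\le K$.

Write $X_t=\sum_s\psi_{t-s}\varepsilon_s$. The corresponding transfer function $\Psi$ satisfies $|\Psi|^2=2\pi f$. Then $U(\lambda)=|\sum_sz_s(\lambda)\varepsilon_s|^2$ with

$$z_s(\lambda)=\{2\pi H_{2,T}f(\lambda)\}^{-1/2}\,\frac1{2\pi}\int_\Pi\Psi(\gamma)e^{-i\gamma s}H_T(\lambda-\gamma)\,d\gamma .$$

By (A.3) and the bound for $EU$ in Sect. A.2,

$$|z_s(\lambda)|^2\le K/T,\qquad\sum_s|z_s(\lambda)|^2=EU(\lambda)\le K. \tag{A.8}$$

(a) Let $\varepsilon_s'$ be the centred version of $\varepsilon_s1\{|\varepsilon_s|\le\sqrt T\}$, and let $\varepsilon_s''=\varepsilon_s-\varepsilon_s'$. Split $\sum z_s\varepsilon_s=R'+R''$ accordingly.

The terms of $R'$ are independent, centred and bounded by $K$, and their variances sum to at most $K$. Bernstein's inequality, applied to real and imaginary parts, gives $E|R'|^{52}\le K$. By Hölder's inequality, $E(|R'|^41_D)\le KP(D)^{12/13}$.

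Since $E(\varepsilon_0'')^2\le K/T$, we also have

$$E|R''|^4\le3\Big(\sum_s|z_s|^2E(\varepsilon_0'')^2\Big)^2+\sum_s|z_s|^4E(\varepsilon_0'')^4\le K/T.$$

This proves the bound with $U(\lambda)$ in place of $U_J$. Jensen's inequality transfers it to the average.

(b) The variable $U_J$ is a nonnegative quadratic form in the sample. So $U_J=\|\sum_su_s\varepsilon_s\|^2$ for certain $u_s\in\mathbb R^T$. Here $\|u_s\|^2$ is the average of $|z_s|^2$ over $J$, and is at most $K/T$.

Let $\Gamma=\sum_su_su_s^\top$. By (3.1), $\operatorname{tr}\Gamma=EU_J\in[1/2,2]$. If the innovations are replaced by Gaussian ones, the process stays in $\mathscr X_T$ and $U_J$ has variance $2\operatorname{tr}\Gamma^2$. Hence (3.1) also gives $\|\Gamma\|\le K(\log T)^{-3/2}$. For $y=16\log T$ and large $T$ we thus have $y\|\Gamma\|\le1$.

Let $\chi$ be the characteristic function of $\varepsilon_0$. Since $E\varepsilon_0^4\le K$, there is a constant $c_1>0$ with $|\chi(x)|\le e^{-x^2/4}$ for $|x|\le c_1$. If $\zeta$ is standard normal in $\mathbb R^T$, then

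$$Ee^{-yU_J}=E\prod_s\chi\big(\sqrt{2y}\,u_s^\top\zeta\big)\le Ee^{-y\zeta^\top\Gamma\zeta/2}+\sum_sP\big\{\sqrt{2y}\,|u_s^\top\zeta|>c_1\big\}.$$

The first term equals $\det(\mathrm{Id}+y\Gamma)^{-1/2}$, which is at most $e^{-y\operatorname{tr}\Gamma/4}\le T^{-2}$. By Markov's inequality the second is at most $Ky^3\sum_s\|u_s\|^6\le Ky^3T^{-2}$. Finally,

$$P(U_J\le1/16)\le e^{y/16}Ee^{-yU_J}\le KT^{-1}\log^3T.\qquad∎$$

### A.5 Proof of Theorem 3.4

We write $\rho=\rho(\lambda)$.

(a) Let $B\le\rho/2$ be deterministic, and define

$$\phi(\lambda+x)=\frac{f(\lambda+x)}{f(\lambda)}\,\frac{W(x/B)}B .$$

Then $f_{T,B}(\lambda)/f(\lambda)=\int\phi U$. Lemma 2.3(b) gives $\int\phi^2\le K/B$. Taylor's formula, the moment conditions on $W$ and Lemma 2.3(a),(b) give $|\int\phi-1|\le K(B/\rho)^3$. By Lemma 3.1,

$$E\Big(\frac{f_{T,B}(\lambda)}{f(\lambda)}-1\Big)^2\le K\Big\{\frac1{TB}+\Big(\frac B\rho\Big)^6\Big\}. \tag{A.9}$$

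The bandwidth in (a) equals $\frac12\rho\,(T\rho)^{-1/7}\le\rho/2$. For it the right side is at most $K(T\rho)^{-6/7}$, and (2.5) gives the result.

(b) On $\Omega(\lambda)$, the case $\hat\rho(\lambda)=\ell_0$ can occur only if $\rho\le K\ell_0$. Otherwise, by (3.2), $\hat\rho(\lambda)$ belongs to a deterministic set of at most $K$ dyadic lengths $\ell>\ell_0$, all with $\ell\asymp\rho$. For each of these, and for large $T$,

$$T^{-1/7}\ell^{6/7}\le K\rho\,(T\ell_0)^{-1/7}\le\rho/2.$$

We sum (A.9) over these bandwidths. Taking the positive part does not increase the error, so

$$E\Big\{\Big(\frac{\hat f_T(\lambda)}{f(\lambda)}-1\Big)^21_{\Omega(\lambda)}\Big\}\le K(T\rho)^{-6/7}+1\{\rho\le K\ell_0\}. \tag{A.10}$$

By (2.4) and (2.5), the right side has integral at most $KT^{-6/7}$. So has $P(\Omega(\lambda)^c)$. This proves the bound for the TISE.

Since $\Omega\subset\Omega(\lambda)$, we also obtain

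$$E\{\mathrm{ISE}(\hat f_T)1_\Omega\}\le KT^{-6/7}. \tag{A.11}$$

Markov's inequality and the bound for $P(\Omega^c)$ give the second assertion.

(c) The family $\mathcal T$ has at most $KT$ members, each of length at least $\ell_0$. Lemma A.2 therefore gives $P(\Omega^c)\le K_rT^{1-r/7}$ for all $r$.

By Lemma 2.3(b) and $\hat B\ge1/T$, we have $\hat f_T/f\le KT^{m+1}U_\Pi$. Hence $E\,\mathrm{ISE}(\hat f_T)^2\le KT^{4m+4}$, again by Lemma A.2. For a large fixed $r$, the Cauchy–Schwarz inequality gives $E\{\mathrm{ISE}(\hat f_T)1_{\Omega^c}\}\le K/T$. We add this to (A.11).

(d) Let $J=J(\lambda)$ and $\kappa=|J|=T^{-1}\log^3T$. We always have $0\le f_T^*(\lambda)\le32I_J$, and $EU_J^2\le K$. We distinguish three ranges of $\rho$.

If $\rho\le2\kappa/\eta$, Lemma 2.3(b) gives $f_T^*/f\le K(\log T)^{3m}U_J$. By (2.4), these frequencies contribute at most $K\kappa(\log T)^{6m}\le KT^{-6/7}$.

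At all other frequencies $J$ is flat by (A.5), and hence

$$\tfrac34U_J\le I_J/f(\lambda)\le\tfrac43U_J. \tag{A.12}$$

In particular, the range $2\kappa/\eta<\rho\le2\ell_0/\eta$ contributes at most $K\ell_0$.

Finally let $\rho>2\ell_0/\eta$, and put $D=\Omega(\lambda)^c\cup\{U_J\le1/16\}$. By Lemmas 3.3 and A.3(b), $P(D)\le K(T\rho)^{-13/14}$. Outside $D$ we have $\hat\rho(\lambda)>\ell_0$ by (A.7), and $32I_J\ge f(\lambda)$ by (A.12). Hence $|f_T^*(\lambda)-f(\lambda)|\le|\hat f_T(\lambda)-f(\lambda)|$ outside $D$, and (A.10) applies. On $D$, (A.12) and Lemma A.3(a) give

$$E\Big\{\Big(\frac{f_T^*(\lambda)}{f(\lambda)}-1\Big)^21_D\Big\}\le KE\{(1+U_J^2)1_D\}\le K(T\rho)^{-6/7}.$$

Integration proves (d).

In all four parts, the final integration over $\lambda$ used only (2.4) and its consequence (2.5). Since $\rho\ge1/T$, (2.4) also holds for the measure with mass $2\pi/T$ at each Fourier frequency. This proves the last assertion. ∎

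### A.6 Proof of Proposition 3.5

We use the following consequence of Theorem 2.5 of Tsybakov (2009). Suppose that $L+1\ge3$ parameters have mutual distances at least $2\Delta$. Suppose also that the Kullback–Leibler divergence of each of their laws from the first is at most $(\log L)/16$. Then every estimate has, under one of these laws, an error of at least $\Delta$ with probability bounded below by a positive absolute constant.

Let $k=\lceil T^{1/7}\rceil$. For $z\in\{0,1\}^k$ put

$$f_z(\lambda)=1+\gamma k^{-3}\sum_{j=0}^{k-1}z_j\,h(k|\lambda|-j).$$

For a small constant $\gamma>0$ we have $1/2\le f_z\le3/2$, and the Gaussian process $X=Y$ with spectrum $f_z$ lies in $\mathscr L_T\cap\mathscr C_T$. The covariance matrix $\Gamma_z$ of the sample has eigenvalues in $[\pi,3\pi]$. The divergence from the law with $z=0$ is therefore at most

$$K\operatorname{tr}(\Gamma_z-\Gamma_0)^2\le KT\int(f_z-1)^2\le K\gamma^2k .$$

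By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), there are $L+1$ vectors $z$, including $0$, with $L\ge2^{k/8}$ and mutual Hamming distances at least $k/8$. In the metric

$$d(f,g)=\Big(\int\min\{1,(f-g)^2\}\Big)^{1/2}$$

their spectra have mutual distances at least $c\gamma k^{-3}$. For small $\gamma$ the quoted result applies. Since $\mathrm{TISE}(f_T)\ge\frac49d(f_T,f_z)^2$ under $f_z$, the proposition follows. ∎

### A.7 The Upper Bound: Proof of Theorem 4.1(a)

Let $J$ be a dyadic arc of length $\beta$. By (3.1), $EU_J^2\le K$ and $EU_{J^+}^2\le K$.

Suppose first that $J$ is flat. For $\lambda\in J$, Lemma 2.3(b) gives $|I_J/f(\lambda)-U_J|\le KU_J\beta/\rho(\lambda)$. By Lemma A.1(a), (3.1) and (A.6),

$$E\Big(\frac{\check f_T(\lambda)}{f(\lambda)}-1\Big)^2\le P(G_J^c)+E\Big(\frac{I_J}{f(\lambda)}-1\Big)^2\le\frac K{T\beta}+\frac{K\beta^2}{\rho(\lambda)^2}.$$

Since $\rho\ge\beta$ on flat arcs, (2.5) shows that together they contribute at most $K\{(T\beta)^{-1}+\beta\}$.

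There are at most $K$ other arcs. For each of them, if $T$ is large, $\rho_J=w_j+\operatorname{dist}(\theta_j,J)<\beta/\eta$ for some $j$. Lemma 2.3(c) then gives

$$f(\lambda)\asymp\alpha_j(w_j+|\lambda-\theta_j|)^{2\sigma_j}\quad\text{on }J\cup J^+ .$$

We distinguish three cases.

*Case 1: $\sigma_j<0$.* One of $J$ and $J^+$, say $J^\circ$, has distance at least $\beta$ from $\theta_j$. For $\lambda\in J$ and $\mu\in J^\circ$ we have $|\lambda-\theta_j|\le5|\mu-\theta_j|$, and so $f(\mu)\le Kf(\lambda)$. By the definition of roughness, $\check f_T(\lambda)\le2I_{J^\circ}\le Kf(\lambda)U_{J^\circ}$. The contribution of $J$ is at most $K\beta$.

*Case 2: $\sigma_j>0$ and $J$ is not sharp.* Then $w_j+|\lambda-\theta_j|\asymp\beta$ on $J$. So $\check f_T\le KfU_J$ on $J$, and the contribution is again at most $K\beta$.

*Case 3: $\sigma_j>0$ and $J$ is sharp.* By Lemma A.1(b), for $\lambda\in J$,

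$$\frac{\check f_T(\lambda)}{f(\lambda)}\le K\Big(\frac{\beta}{T^{-1}+|\lambda-\theta_j|}\Big)^{2\sigma_j}U_J1_{G_J^c}.$$

Moreover $E(U_J^21_{G_J^c})\le2P(G_J^c)+2E(U_J-1)^2\le K/(T\beta)$. The contribution is at most

$$\beta+K\,\frac{\beta^{4\sigma_j}T^{4\sigma_j-1}}{T\beta}\le\beta+K\,\frac{(T\beta)^{4s_1-1}}T .$$

Altogether,

$$\mathrm{IMSE}(\check f_T)\le K\Big\{\frac1{T\beta}+\beta+\frac{(T\beta)^{4s_1-1}}T\Big\}.$$

Since $T\beta\asymp T^{1/\nu}$, each term is at most $KT^{-1/\nu}$. ∎

### A.8 Matching Four Moments: Proof of Lemma 4.3

*Step 1.* We construct a random vector $\tilde V\ge0$ such that the mixture of the laws of $V$ and $\tilde V$, with weights $p$ and $1-p$, has mean $\mathbf 1$ and covariance matrix $\mathrm{Id}$. Put $e=EV-\mathbf 1$. The requirement is that $\tilde V$ has mean $\mu$ and covariance matrix $\Sigma$, where

$$\mu=\mathbf 1-\frac{p}{1-p}\,e,\qquad\Sigma=\frac{\mathrm{Id}}{1-p}-R,\qquad R=\frac{p}{1-p}\,S+\frac{p^2}{(1-p)^2}\,ee^\top .$$

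The matrix $R$ is nonnegative definite. From $\|e\|^2\le\|S\|$ and the choice of $p$ we get

$$|\mu_j-1|\le\frac1{38},\qquad\|R\|\le\frac{p\|S\|}{(1-p)^2}\le\frac1{16}.$$

The off-diagonal part $N=\operatorname{diag}(R)-R$ of $\Sigma$ is a difference of two nonnegative definite matrices of norm at most $1/16$. Hence $\|N\|\le1/16$.

We realize these covariances by signs of Gaussian variables, inverting the arcsine law as in Krivine (1979). The operator norm is submultiplicative for entrywise products. Therefore the matrix $(\sin2\pi N_{jk})$, whose diagonal is zero, has norm at most $\sinh(\pi/8)<1$. Thus $\mathrm{Id}+(\sin2\pi N_{jk})$ is a correlation matrix. Let $\tau_1,\dots,\tau_M$ be the signs of a centred Gaussian vector with this correlation matrix. Then $E\tau_j=0$, and for $j\ne k$

$$E\tau_j\tau_k=\frac2\pi\arcsin(\sin2\pi N_{jk})=4N_{jk}.$$

Let $\xi_j$ be gamma variables, independent of each other and of the signs, with

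$$E\xi_j=1,\qquad E\xi_j^2=\frac{\mu_j^2+\Sigma_{jj}}{\mu_j^2+1/4}.$$

They exist because $\Sigma_{jj}\ge15/16$. The vector with components $\tilde V_j=(\mu_j+\tau_j/2)\xi_j$ is nonnegative and has mean $\mu$ and covariance matrix $\Sigma$.

*Step 2.* Let $V^\circ$ have the mixture law. Expand a product of at most four of the $Z_t(V^\circ)$ in the variables $(V_j^\circ)^{1/2}e^{\pm i\varphi_j}$. Only terms in which all phases cancel have nonzero expectation. So the joint moments up to order four depend only on $EV_j^\circ$ and $EV_j^\circ V_k^\circ$.

These agree with the moments of i.i.d. standard exponential variables. For such variables $(Z_0,\dots,Z_{n-1})$ is standard normal, because the vectors $(2/n)^{1/2}(\cos\omega_jt)_t$ and $(2/n)^{1/2}(\sin\omega_jt)_t$ form an orthonormal basis of $\mathbb R^n$.

*Step 3.* Concatenate a two-sided sequence of independent copies of $(Z_t(V^\circ))_{0\le t<n}$. Shift time by an independent variable that is uniform on $\{0,\dots,n-1\}$. The resulting process $Y$ is strictly stationary. Given the shift, its moments up to order four are those of standard Gaussian white noise, and so the same is true unconditionally.

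With probability at least $1/2$, the times $-T,\dots,T-1$ fall in a single block. Independently of this, that block comes from $V$ with probability $p$. The law of the process $Z(V)$ is shift invariant, and the asserted inequality follows. ∎

### A.9 The Lower Bound: Proof of Theorem 4.1(b)

Let $\Theta=[\pi/3,2\pi/3]$. For $\theta\in\Theta$, $1/T\le w\le1/2$ and $q=1-w$ put

$$F_\theta(\lambda)=|1-qe^{-i(\lambda-\theta)}|^2\,|1-qe^{-i(\lambda+\theta)}|^2 .$$

This is the squared gain of the real filter with coefficients $1,-2q\cos\theta,q^2$. We have

$$F_\theta(\lambda)\asymp(w+|\lambda-\theta|)^2\qquad(0\le\lambda\le\pi). \tag{A.13}$$

The function $|1-qe^{-ix}|^2=w^2+4q\sin^2(x/2)$ satisfies (2.1)–(2.3) for $C_0\ge20$ and $\delta_0<\pi/3$. The points $\pm\theta$ are at distance at least $2\pi/3$. Every $Y$ from Lemma 4.3 has $f_Y=1/(2\pi)$ and $f_{4,Y}=0$. Hence all processes used below belong to $\mathscr X_T$. Fix an estimate $f_T$.

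*Peaks.* Suppose $s_1=0$, so that $s_2\ge1$ and $\nu=2$. Take $w=T^{-1/2}$. Let $P_\theta$ be the law of the sample from the Gaussian AR(2) process with spectrum $f_\theta=1/(2\pi F_\theta)$. Let $D_\theta$ be the event that $f_T\ge f_\theta/2$ on at least half of $[\theta-w,\theta+w]$.

If $P_\theta(D_\theta)\le1/2$ for some $\theta$, the IMSE of that process is at least $w/8$, and we are done. Assume therefore that $P_\theta(D_\theta)>1/2$ for all $\theta\in\Theta$.

Let $\theta$ be uniform on $\Theta$, and let $\xi_1,\dots,\xi_M$ be i.i.d. standard exponential and independent of $\theta$. Put $V_j=\xi_j/F_\theta(\omega_j)$. By (A.13),

$$\sum_kF_\theta(\omega_k)^{-1}\le KT/w,\qquad E\,F_\theta(\omega_j)^{-1}\le K/w.$$

The symmetric matrix $EVV^\top$ thus has nonnegative entries and row sums at most $KT/w^2$. Hence $\|S\|\le2\|EVV^\top\|+2M\le KT/w^2$, and Lemma 4.3 applies with $p\ge cw^2/T$.

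Let $Q_\theta$ be the law of $(Z_t(V))_{0\le t<T}$ given $\theta$. It is centred Gaussian, with covariance at lag $u$ equal to

$$\frac2n\sum_{j=1}^M\frac{\cos\omega_ju}{F_\theta(\omega_j)}=\sum_{l\in\mathbb Z}(-1)^l\,r_\theta(u+ln),$$

where $r_\theta$ is the autocovariance function of the AR(2) process. The moving average coefficients of that process are $q^t\sin((t+1)\theta)/\sin\theta$, so $|r_\theta(u)|\le Kq^{|u|}/w$.

The covariance matrices of $P_\theta$ and $Q_\theta$ therefore differ in each entry by at most $K\sqrt T\,e^{-3\sqrt T}$. The eigenvalues of the first are at least $1/16$, because $F_\theta\le16$. It follows that the Kullback–Leibler divergence, and hence the total variation distance, tends to zero uniformly in $\theta$. So $Q_\theta(D_\theta)\ge1/3$ for all $\theta\in\Theta$.

Now let $X=Y$ be the process of Lemma 4.3, whose spectrum is $1/(2\pi)$. On $D_\theta$ we have $\int(2\pi f_T-1)^2\ge cw^{-3}$ by (A.13). Averaging over $\theta$ gives

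$$\mathrm{IMSE}(f_T)\ge cp\,w^{-3}\ge\frac c{Tw}=cT^{-1/2}.$$

*Troughs.* Suppose $s=s_1\ge1$, so that $\nu=4s$. Take

$$w=1/T,\qquad k=\lceil T^{1/(4s)}\rceil\ge2,\qquad\ell=2\pi k/n.$$

Each band $J_i=((i-1)\ell,i\ell]$ contains at most $k$ of the $\omega_j$. Let $\chi_i$ be i.i.d. Bernoulli variables with mean $1/k$, and put

$$V_j=\frac k{k-1}(1-\chi_i)\quad\text{for }\omega_j\in J_i .$$

Then $EV=\mathbf 1$. The matrix $S$ is block diagonal, with blocks of size at most $k$ whose entries equal $1/(k-1)$. So $\|S\|\le2$, and Lemma 4.3 gives a process $Y^0$ with $p\ge1/60$.

For each band $J_i\subset\Theta$, let $J_i'$ be its middle third. Let $Q_i$ be the law of $(Z_t(V))_{0\le t<T}$ given $\chi_i=1$, and put

$$\pi_i(\lambda)=Q_i\{f_T(\lambda)\ge1/(4\pi)\}.$$

Assume first that, for every such $i$, the average of $\pi_i$ over $J_i'$ is at most $1/2$. For each $i$, the law of the sample from $X=Y^0$ is bounded below by the measure $Q_i/(120k)$. The true spectrum is $1/(2\pi)$, and $\sum_i|J_i'|\ge c$. Hence

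$$\mathrm{IMSE}(f_T)\ge\frac1{120k}\sum_i\int_{J_i'}\frac{1-\pi_i(\lambda)}4\,d\lambda\ge\frac ck\ge cT^{-1/(4s)}.$$

Otherwise the average exceeds $1/2$ for some $i$. Divide $J_i'$ into $k$ intervals of length $\pi/(6T)$. On one of them, say $J''$, the average of $\pi_i$ exceeds $1/2$. Let $\theta$ be the midpoint of $J''$.

Let $V$ now have its conditional law given $\chi_i=1$, and define $V_j^\theta=V_j/F_\theta(\omega_j)^s$. This vanishes if $|\omega_j-\theta|<\ell/3$. Since $V_j\le2$, (A.13) shows that the matrix $S$ belonging to $V^\theta$ satisfies

$$\|S\|\le E\|V^\theta-\mathbf 1\|^2\le2M+K\sum_{|\omega_j-\theta|\ge\ell/3}|\omega_j-\theta|^{-4s}\le KT\ell^{1-4s}.$$

Lemma 4.3, applied to $V^\theta$, gives a process $Y^\theta$ with $p\ge c\ell^{4s-1}/T$.

Let $X$ be obtained from $Y^\theta$ by applying the filter $(1,-2q\cos\theta,q^2)$ $s$ times. Its spectrum is $f=F_\theta^s/(2\pi)$. Its sample depends only on $Y_t^\theta$ for $-2s\le t<T$, and we may assume $2s\le T$.

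Applied to $Z(V^\theta)$, the same filtering multiplies the $j$th amplitude by $F_\theta(\omega_j)^{s/2}$ and adds a constant to the $j$th phase. The result has the law of $Z(V)$ given $\chi_i=1$. So the law of the sample from $X$ is bounded below by $(p/2)Q_i$.

On $J''$ we have $f\le KT^{-2s}$. There, $f_T\ge1/(4\pi)$ implies $(f_T/f-1)^2\ge cT^{4s}$. Therefore

$$\mathrm{IMSE}(f_T)\ge cp\,|J''|\,T^{4s}\ge c\,\frac{k^{4s-1}}T\ge cT^{-1/(4s)}.\qquad∎$$
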